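\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\def\E{\mathbb{E}}
\def\F{\mathbb{F}}
\def\R{\mathbb{R}}
\def\Ac{\mathcal{A}}
\def\Fc{\mathcal{F}}
\def\eps{\varepsilon}
\def\1{\mathbf{1}}
\def\la{\langle}
\def\ra{\rangle}
\newcommand{\step}[1]{\medskip\noindent{\bf #1}}

\title{The Extended Mean Field Game for Storage in Smart Grids: a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main result of Alasseur, Ben Tahar and Matoussi on their mean field game for distributed storage with common noise. Suppose that the running cost is strictly convex, that the terminal cost is convex, and that both have Lipschitz derivatives. Then a node has at most one best response to a square-integrable price. This response is characterized by a forward backward equation, and it exists if the cost functional is coercive. An example shows that coercivity cannot be omitted. The proof replaces the maximum principle by a comparison with one explicit competitor. For a continuous nondecreasing pricing rule of arbitrary growth, the same argument gives uniqueness of the equilibrium and, under coercivity, its existence. We also recover the link with the central planner for nondecreasing $C^1$ pricing rules and, in the linear quadratic case, the explicit solution and the approximate Nash property.

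\medskip\noindent{\bf Keywords:} smart grid, optimal storage, extended mean field games, common noise, potential games
\end{abstract}

\section{Introduction}

A household with a battery can buy electricity when it is cheap and use it later. When many households do so, they move the price to which they respond. Alasseur, Ben Tahar and Matoussi \cite{ABM} described this feedback by an Extended Mean Field Game (EMFG) with common noise, and analyzed it through Pontryagin's principle. This note gives a more elementary analysis. Statement numbers and comments on \cite{ABM} refer to its arXiv version.

\paragraph{The Mean Field Game model and its main result.}
Each node has a random net production and chooses the rate at which it charges its battery. It trades the difference at a spot price that depends on the mean net demand. The main result of \cite{ABM}, Proposition 3.1, states that each node has a unique best response to a given mean field. It characterizes this response, and hence the equilibria, by a Forward Backward Stochastic Differential Equation (FBSDE). The introduction of \cite{ABM} also announces a unique equilibrium under suitable conditions. In the body of that paper an equilibrium is obtained for affine prices, by way of the central planner.

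\paragraph{Literature review for MFG and convex methods.}
Mean field games originate with Lasry and Lions \cite{LL} and Huang, Malham\'e and Caines \cite{HMC}. The proof in \cite{ABM} takes a minimizer from convex analysis, computes a G\^ateaux derivative, solves an adjoint equation and applies It\^o's formula. Gomes, Gutierrez and Ribeiro \cite[Section 3]{GGR} carry out this scheme in detail for a closely related problem with a given price. Equilibria are constructed by solving coupled mean field FBSDEs by Matoussi, Manai and Salhi \cite{MMS}, and by Meynard \cite{Mey}. The latter assumes strong monotonicity and also studies the analogue of the map $G$ used below.

The ingredients of our proof are known. Writing a first variation by means of Fubini's theorem and a conditional expectation is the method of Bank, Soner and Vo{\ss} \cite{BSV}. Obtaining equilibria as minimizers of a potential goes back to \cite{LL}; for price interactions see Graber \cite{Gra}, Bonnans, Hadikhanloo and Pfeiffer \cite{BHP}, and H\"ofer and Soner \cite{HS}. Closest to our existence statement is the work of Al Dandachly, Gao and Malham\'e \cite{AGM}. They allow any continuous increasing price in a charging model with quadratic costs and no common noise, and apply Pontryagin's principle to a deterministic potential. Finally, our competitor is one step of the proximal gradient method, and its estimate is the usual descent inequality for that method \cite{LM,BT}.

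\paragraph{Main contributions.}
We derive the result of \cite{ABM} from one two-sided Taylor inequality, \eqref{eq:key}. Its lower half gives sufficiency and uniqueness. Its upper half gives necessity, by completing a square. No functional is differentiated, and we use neither It\^o's formula nor weak compactness. Martingale representation enters once, to produce the integrands that appear in the statement. The same competitor solves the game itself, with the scalar equation $x+p(x)/\kappa=y$ taking the place of a fixed point theorem or of a coupled FBSDE. For this reason the pricing rule $p$ need only be continuous and nondecreasing.

One correction to the statement in \cite{ABM} is unavoidable. Its proof uses coercivity of the cost functional, which does not follow from the printed assumptions, and existence can fail under those assumptions (Remark \ref{rem:sharp}). We therefore assume this coercivity, for existence only.

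\paragraph{Structure of the paper.}
Section \ref{sec:model} recalls the model. Section \ref{sec:mfg} proves the main theorem and then treats the central planner. Section \ref{sec:lq}, which the main proof does not use, recovers the linear quadratic results of \cite{ABM}.

\section{The power grid model}\label{sec:model}

There are $\Gamma$ regions, with weights $\pi^\gamma>0$ summing to one, and a horizon $T>0$. A filtration $\F=(\Fc_t)$ satisfying the usual conditions carries a standard Brownian motion $(B^0,\dots,B^\Gamma)$ and initial states $x_0^\gamma=(s_0^\gamma,q_0^\gamma)\in L^2(\Fc_0)$. Let $\F^0$ be the augmented filtration of the common noise $B^0$, and $\F^\gamma$ that of $(x_0^\gamma,B^0,B^\gamma)$. Brownian increments after $t$ are independent of $\Fc_t$, so
\begin{equation}\label{eq:future}
\E[\xi\,|\,\Fc^\gamma_T]=\E[\xi\,|\,\Fc^\gamma_t]
\qquad\text{for }\xi\in L^1(\Fc_t),\quad 0\le\gamma\le\Gamma .
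\end{equation}

Let $\Ac$ be the Hilbert space of square-integrable $\F$-progressive real processes, with $\la u,v\ra=\E\int_0^Tu_tv_t\,dt$. Identities in $\Ac$ hold $dt\otimes d\mathbb P$-almost everywhere. The $\F^0$-progressive elements form a closed subspace $\Ac^0$, and the orthogonal projection onto it is $\bar u_t=\E[u_t|\Fc_t^0]$.

The net productions of the representative node of region $\gamma$ and of the rest of the world start from $q_0^\gamma$ and from a constant $q_0^0$, and follow
\begin{align*}
dQ^\gamma_t&=\mu^\gamma(t,Q^\gamma_t)dt+\sigma^\gamma(t,Q^\gamma_t)dB^\gamma_t+\sigma^{\gamma0}(t,Q^\gamma_t)dB^0_t,\\
dQ^0_t&=\mu^0(t,Q^0_t)dt+\sigma^0(t,Q^0_t)dB^0_t .
\end{align*}
The coefficients are Lipschitz with linear growth. Hence $Q^\gamma$ belongs to $\Ac$ and is $\F^\gamma$-progressive for $0\le\gamma\le\Gamma$. In region $\gamma\ge1$, a control $u\in\Ac$ produces the storage level
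\begin{equation}\label{eq:S}
S_t=s_0^\gamma+\int_0^tu_r\,dr .
\end{equation}

\subsection{Electricity spot price}
A pricing rule is a Borel function $p:\R\to\R$. A profile $\alpha\in\Ac^\Gamma$ generates the mean net demand and the price
\[
D(\alpha)=-Q^0+\sum_{\gamma=1}^\Gamma\pi^\gamma(\bar\alpha^\gamma-\bar Q^\gamma)\in\Ac^0,
\qquad P^{\bar\alpha}=p(D(\alpha)).
\]
Both depend on $\alpha$ only through the mean field $\bar\alpha$.

\subsection{Cost functions}
The running cost $L^\gamma(q,s,a)=L_T^\gamma(q,a)+L_S(s,a)$ is the sum of a demand charge and a storage cost, and $g$ is the terminal cost. At the price $P\in\Ac^0$ the node pays
\begin{gather*}
J^\gamma(u,P)=\la P,u-Q^\gamma\ra+U^\gamma(u),\\
U^\gamma(u)=\E\Big[\int_0^TL^\gamma(Q^\gamma_t,S_t,u_t)\,dt+g(S_T)\Big].
\end{gather*}
Square integrability of $P$ is implicit in \cite{ABM}: it is the condition for the first term to be finite for every $u\in\Ac$. The following assumption is contained in Assumptions 2.2 and 2.4 of \cite{ABM}.

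\begin{Assumption}\label{as}
The functions $L_T^\gamma$, $L_S$ and $g$ are $C^1$ with Lipschitz derivatives. Each $L^\gamma$ is strictly convex in $(s,a)$, and $g$ is convex.
\end{Assumption}

These functions then grow at most quadratically, so $U^\gamma$ is finite.

\begin{Remark}[Coercivity]
A functional is \emph{coercive} if it tends to $+\infty$ with the norm of its argument. Suppose that, for some $c,c'>0$,
\begin{equation}\label{eq:growth}
L^\gamma(q,s,a)\ge ca^2-c'(1+q^2+|s|).
\end{equation}
Since $g$ has an affine minorant, $U^\gamma(u)\ge c\|u\|^2-c''(1+\|u\|)$ for some $c''$. Thus $J^\gamma(\cdot,P)$ is coercive for every $P\in\Ac^0$.
\end{Remark}

\subsection{Optimality criteria}

\begin{Definition}[Mean field Nash equilibrium]
A profile $\alpha\in\Ac^\Gamma$ is an equilibrium for the rule $p$ if $P^{\bar\alpha}\in\Ac^0$ and each $\alpha^\gamma$ minimizes $J^\gamma(\cdot,P^{\bar\alpha})$ over $\Ac$.
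\end{Definition}

\begin{Definition}[Mean field optimal control]
For nondecreasing $p$, a mean field optimal control is a minimizer over $\Ac^\Gamma$ of
\[
J^C(\alpha)=\sum_\gamma\pi^\gamma U^\gamma(\alpha^\gamma)+\E\int_0^TD_t(\alpha)\,p(D_t(\alpha))\,dt .
\]
\end{Definition}

As $xp(x)\ge xp(0)$, the cost $J^C$ takes values in $(-\infty,+\infty]$. When $P^{\bar\alpha}\in\Ac^0$, it equals $-\la P^{\bar\alpha},Q^0\ra+\sum_\gamma\pi^\gamma J^\gamma(\alpha^\gamma,P^{\bar\alpha})$, which is the planner's cost of \cite{ABM} up to a constant.

\section{The Extended Mean Field Game}\label{sec:mfg}

For continuous nondecreasing $p$, let $h(x)=\int_0^xp(y)\,dy$. This function is convex and $h(x)\ge p(0)x$. Define the potential $\Phi:\Ac^\Gamma\to(-\infty,+\infty]$ by
\[
\Phi(\alpha)=\sum_\gamma\pi^\gamma U^\gamma(\alpha^\gamma)+H(\alpha),
\qquad H(\alpha)=\E\int_0^Th(D_t(\alpha))\,dt .
\]
Both $\Phi$ and $J^C$ are finite at the profile $\alpha^\gamma=Q^0+Q^\gamma$, for which $D(\alpha)=0$.

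Parts (i) and (ii) below are Proposition 3.1 of \cite{ABM}, where $P=P^{\bar\nu}$ for a given mean field $\bar\nu$. Part (iii) gives the existence and uniqueness announced there.

\begin{Theorem}[Best responses and mean field Nash equilibria]\label{thm}
Let Assumption \ref{as} hold. In {\rm(i)} and {\rm(ii)}, fix a region $\gamma$ and a price $P\in\Ac^0$.
\begin{enumerate}
\item[\rm(i)] $J^\gamma(\cdot,P)$ has at most one minimizer, and it has one if it is coercive.

\item[\rm(ii)] A control $u\in\Ac$, with storage level \eqref{eq:S}, is the minimizer if and only if
\begin{equation}\label{eq:bsde}
dY_t=-\partial_sL_S(S_t,u_t)\,dt+Z^0_t\,dB^0_t+Z_t\,dB^\gamma_t,\qquad Y_T=g'(S_T),
\end{equation}
has an adapted solution, with $Z^0,Z\in\Ac$, such that
\begin{equation}\label{eq:coupling}
Y_t+P_t+\partial_aL_T^\gamma(Q_t^\gamma,u_t)+\partial_aL_S(S_t,u_t)=0 .
\end{equation}
The solution of \eqref{eq:bsde} is then unique, and $u$ is $\F^\gamma$-progressive. In particular, $\alpha$ is an equilibrium if and only if all its components satisfy \eqref{eq:bsde}--\eqref{eq:coupling} with $P=P^{\bar\alpha}\in\Ac^0$.

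\item[\rm(iii)] If $p$ is continuous and nondecreasing, the equilibria are exactly the minimizers of $\Phi$. There is at most one, and there is one if each $J^\gamma(\cdot,p(0))$ is coercive.
\end{enumerate}
\end{Theorem}

\noindent{\bf Proof.} For $u\in\Ac$ set
\begin{align*}
Y^\gamma_t(u)&=\E\Big[g'(S_T)+\int_t^T\partial_sL_S(S_r,u_r)\,dr\,\Big|\,\Fc_t\Big],\\
G_t^\gamma(u)&=Y_t^\gamma(u)+\partial_aL^\gamma(Q_t^\gamma,S_t,u_t).
\end{align*}
Both processes are in $\Ac$, because the derivatives grow at most linearly.

\step{Step 1. A two-sided inequality.} Let $\ell>0$ be a Lipschitz constant for $g'$ and all the $\nabla L^\gamma$, and let $\kappa=\ell(1+T+T^2)$. We claim that for $u,v\in\Ac$ with $v\ne0$,
\begin{equation}\label{eq:key}
0<U^\gamma(u+v)-U^\gamma(u)-\la G^\gamma(u),v\ra\le\frac\kappa2\|v\|^2 .
\end{equation}
Put $I_t=\int_0^tv_r\,dr$. Since $v$ is adapted, the conditioning can be dropped in $\la Y^\gamma(u),v\ra$, and Fubini's theorem gives
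\[
\la Y^\gamma(u),v\ra=\E\Big[g'(S_T)I_T+\int_0^T\partial_sL_S(S_t,u_t)I_t\,dt\Big].
\]
So the middle term of \eqref{eq:key} is $\E[\int_0^T\rho_t\,dt+\rho']$, where $\rho_t$ is the first order Taylor remainder of $L^\gamma(Q^\gamma_t,\cdot,\cdot)$ at $(S_t,u_t)$ for the increment $(I_t,v_t)$, and $\rho'$ is that of $g$ at $S_T$ for the increment $I_T$. By Assumption \ref{as},
\[
0\le\rho_t\le\tfrac\ell2(I_t^2+v_t^2),\qquad 0\le\rho'\le\tfrac\ell2I_T^2,
\]
and $\rho_t>0$ wherever $v_t\neq0$. As $I_t^2\le T\int_0^Tv_r^2\,dr$, the claim follows. It shows that $U^\gamma$ is continuous and strictly convex, with a continuous affine minorant.

\step{Step 2. Best responses.} If $G^\gamma(u)+P=0$, the left half of \eqref{eq:key} says that $u$ is the only minimizer of $J^\gamma(\cdot,P)$. Otherwise, the right half with $v=-(G^\gamma(u)+P)/\kappa\neq0$ gives $J^\gamma(u+v,P)\le J^\gamma(u,P)-\frac\kappa2\|v\|^2$. Hence there is at most one minimizer, and
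\begin{equation}\label{eq:foc}
u\text{ minimizes }J^\gamma(\cdot,P)\iff G^\gamma(u)+P=0 .
\end{equation}

\step{Step 3. The backward equation.} Integrating \eqref{eq:bsde} over $[t,T]$ and conditioning on $\Fc_t$ shows that any solution has $Y=Y^\gamma(u)$. The It\^o isometry then determines $Z^0$ and $Z$, and \eqref{eq:coupling} reads $G^\gamma(u)+P=0$. To prove (ii), it remains to solve \eqref{eq:bsde} when $u$ is the minimizer.

Let $\tilde u_t=\E[u_t|\Fc^\gamma_t]$. By \eqref{eq:future}, the control $\tilde u$ and its storage level are the conditional expectations of $u$ and $S$ given $\Fc_T^\gamma$. Since $P$ and $Q^\gamma$ are $\Fc_T^\gamma$-measurable, Jensen's inequality gives $J^\gamma(\tilde u,P)\le J^\gamma(u,P)$, so $u=\tilde u$. Therefore $\xi=g'(S_T)+\int_0^T\partial_sL_S(S_t,u_t)\,dt$ is in $L^2(\Fc_T^\gamma)$. By martingale representation \cite[Section III.4]{JS}, any such variable can be written
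\[
\xi=\E[\xi|\Fc_0^\gamma]+\int_0^TZ^0_t\,dB^0_t+\int_0^TZ_t\,dB_t^\gamma,\qquad Z^0,Z\in\Ac .
\]
Integrating \eqref{eq:bsde} forward from $Y_0=\E[\xi|\Fc_0^\gamma]$ now gives $Y_T=g'(S_T)$, as required.

\step{Step 4. Equilibria.} Let $p$ be continuous and nondecreasing. The graph of $h$ lies above its tangents, and $\la P,\bar v\ra=\la P,v\ra$ for $P\in\Ac^0$. So whenever $P^{\bar\alpha}\in\Ac^0$,
\begin{equation}\label{eq:tangent}
H(\alpha+\beta)\ge H(\alpha)+\sum_\gamma\pi^\gamma\la P^{\bar\alpha},\beta^\gamma\ra
\qquad\text{for all }\beta\in\Ac^\Gamma .
\end{equation}
Together with \eqref{eq:foc} and the left half of \eqref{eq:key}, this shows that every equilibrium minimizes $\Phi$.

Conversely, let $\alpha$ minimize $\Phi$, and write $G^\gamma=G^\gamma(\alpha^\gamma)$. We make the move of Step 2 in all regions at once, at the price that prevails \emph{after} the move. The map $x\mapsto x+p(x)/\kappa$ is a bijection of $\R$ with a $1$-Lipschitz inverse. Hence
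\begin{equation}\label{eq:scalar}
X+\frac{p(X)}\kappa=D(\alpha)-\frac1\kappa\sum_\gamma\pi^\gamma\bar G^\gamma
\end{equation}
defines $X\in\Ac^0$ pointwise, and it shows that $P=p(X)$ is in $\Ac^0$ too. Put $\beta^\gamma=-(G^\gamma+P)/\kappa$. Then \eqref{eq:scalar} says that $D(\alpha+\beta)=X$. Apply \eqref{eq:tangent} at $\alpha+\beta$ with the increment $-\beta$, and use the right half of \eqref{eq:key}:
\[
\Phi(\alpha+\beta)-\Phi(\alpha)
\le\sum_\gamma\pi^\gamma\Big(\la G^\gamma+P,\beta^\gamma\ra+\frac\kappa2\|\beta^\gamma\|^2\Big)
=-\frac\kappa2\sum_\gamma\pi^\gamma\|\beta^\gamma\|^2 .
\]
Minimality forces $\beta=0$. Thus $P=P^{\bar\alpha}$ and $G^\gamma+P=0$ for every $\gamma$, so $\alpha$ is an equilibrium by \eqref{eq:foc}. There is at most one, since $\Phi$ is strictly convex where it is finite.

\step{Step 5. Existence.} A convex, lower semicontinuous, coercive function $F\not\equiv+\infty$ on a Hilbert space attains its infimum. We recall the classical argument. Take real numbers $c_n$ strictly decreasing to $\inf F$. The sets $E_n=\{F\le c_n\}$ are nonempty, nested, bounded, closed and convex, so $d_n=\inf_{E_n}\|x\|^2$ increases to a finite limit. Pick $x_n\in E_n$ with $\|x_n\|^2\le d_n+1/n$. For $m\ge n$ the midpoint of $x_n$ and $x_m$ lies in $E_n$, and the parallelogram law gives $\|x_n-x_m\|^2\le2(d_m-d_n)+4/n$. So $(x_n)$ converges to a point of $\bigcap_nE_n$.

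Taking $F=J^\gamma(\cdot,P)$ completes (i). For (iii), take $F=\Phi$. It is lower semicontinuous by Fatou's lemma applied to $h(x)-p(0)x\ge0$. It is coercive because
\[
\Phi(\alpha)\ge\sum_\gamma\pi^\gamma J^\gamma(\alpha^\gamma,p(0))-\la p(0),Q^0\ra,
\]
and each $J^\gamma(\cdot,p(0))$, being coercive with a continuous affine minorant, is bounded below.\qed

\begin{Remark}[On the additional hypotheses]\label{rem:sharp}
Coercivity cannot be omitted. Let $\varphi(x)=\sqrt{1+x^2}-1$ and take
\[
L_T^\gamma=0,\quad L_S(s,a)=\varphi(s)+\varphi(a),\quad g=\varphi,\quad p(x)=T+5+\arctan x .
\]
All the assumptions printed in \cite{ABM} hold. But $|G^\gamma(u)|\le T+2<\inf p$ for every $u$, so by \eqref{eq:foc} no mean field has a best response.

Continuity of $p$ cannot be omitted from (iii) either. Take $\Gamma=1$, $s_0^1=0$, $Q^0=Q^1=0$, $L^1=(s^2+a^2)/2$ and $g=s^2/2$. Let $p(x)=x+1$ for $x\ge0$ and $p(x)=x-1$ for $x<0$. Comparison with the zero control shows that an equilibrium has $U^1(\alpha)+\la p(\bar\alpha),\bar\alpha\ra\le0$, so $\alpha=0$. Yet $G^1(0)+p(0)=1$.
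\end{Remark}

The next statement corresponds to Propositions 3.2 and 3.3 of \cite{ABM}.

\begin{Proposition}[Mean field optimal controls]\label{prop:planner}
Let Assumption \ref{as} hold, let $p$ be nondecreasing and $C^1$, and put $\hat p(x)=p(x)+xp'(x)$. Every mean field optimal control $\alpha$ is an equilibrium for the rule $\hat p$; equivalently, its components satisfy \eqref{eq:bsde}--\eqref{eq:coupling} with $P=\hat p(D(\alpha))\in\Ac^0$. The converse holds if $\hat p$ is nondecreasing.
\end{Proposition}

\noindent{\bf Proof.} The primitive of $\hat p$ vanishing at $0$ is $\hat h(x)=xp(x)$. If $\hat p$ is nondecreasing, $J^C$ is therefore its potential, and both claims follow from Theorem \ref{thm}.

In general, let $\alpha$ be optimal and write $D=D(\alpha)$, $P=\hat p(D)$, $G^\gamma=G^\gamma(\alpha^\gamma)$. Fix $\gamma$ and $n$, and let $v=-\operatorname{sign}(G^\gamma+P)\1_{\{|D|\le n\}}$, so that $|\bar v|\le\1_{\{|D|\le n\}}$. Adding $\eps v$ to $\alpha^\gamma$ and using \eqref{eq:key} gives
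\[
0\le\la G^\gamma,v\ra+\frac{\kappa T\eps}2+\E\int_0^T\frac{\hat h(D_t+\eps\pi^\gamma\bar v_t)-\hat h(D_t)}{\eps\pi^\gamma}\,dt .
\]
By bounded convergence, the right side tends to $-\E\int_0^T|G^\gamma_t+P_t|\1_{\{|D_t|\le n\}}dt$ as $\eps\downarrow0$. Hence $P=-G^\gamma$. In particular $P\in\Ac^0$, and \eqref{eq:foc} applies.\qed

\begin{Remark}[On the planner's condition]
The term $xp'(x)$ has a plus sign, as in Proposition 3.3 of \cite{ABM}; the minus sign in equation (3.14) there is a misprint. The converse is stated there without a condition on $\hat p$, but it can then fail. In the second example of Remark \ref{rem:sharp}, take instead $T=1$, $Q^0=-1$, and a smooth strictly increasing $p$ with $p(1)=-1$, $p'(1)=1$, $p''(1)=-6$. Then $G^1(0)=\hat p(1)=0$, so $0$ is an equilibrium for $\hat p$. It is not optimal: on constant controls $a$, the cost $J^C=\frac76a^2+\hat h(1+a)$ has second derivative $\frac73-4<0$ at $a=0$.
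\end{Remark}

\section{The linear quadratic case}\label{sec:lq}

The linear quadratic model has $p(x)=p_0+p_1x$ and
\[
L_S=\frac{A_2}2s^2+A_1s+\frac C2a^2,\qquad
L_T^\gamma=\frac{K^\gamma}2(q-a)^2,\qquad
g=\frac{B_2}2\Big(s-\frac{B_1}{B_2}\Big)^2,
\]
with $p_1,A_2,B_2,C>0$ and $K^\gamma\ge0$. Assumption \ref{as} and \eqref{eq:growth} hold, so there is exactly one equilibrium. By Proposition \ref{prop:planner}, replacing $p_1$ by $2p_1$ turns it into the unique mean field optimal control.

\subsection{Approximate equilibrium for $N$ players}

Consider $N$ nodes, of which $\pi^\gamma N$ lie in region $\gamma$. Their data $(x_0^{(i)},B^{(i)})$ are independent of each other and of $B^0$, and have the law of $(x_0^\gamma,B^\gamma)$ when $i$ is in region $\gamma$. They define $Q^{(i)}$ and $U^{(i)}$ as in Section \ref{sec:model}. Controls may be adapted to all these data and to $B^0$. Node $i$ pays
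\[
U^{(i)}(\alpha^{(i)})+\la p(D^N),\alpha^{(i)}-Q^{(i)}\ra,
\qquad D^N=-Q^0+\frac1N\sum_j(\alpha^{(j)}-Q^{(j)}).
\]
By Theorem \ref{thm}(ii), the component $\alpha^\gamma$ of the mean field equilibrium is a nonanticipative function of $(x_0^\gamma,B^0,B^\gamma)$. For $i$ in region $\gamma$, let $\alpha^{(i)}$ be the same function of $(x_0^{(i)},B^0,B^{(i)})$. The following statement covers Proposition 4.1 of \cite{ABM}, whose proof is referred there to \cite{Gra}. It does not require quadratic costs.

\begin{Proposition}[$\eps$-Nash equilibrium]
Let Assumption \ref{as} and \eqref{eq:growth} hold, and let $p$ be nondecreasing and Lipschitz. At the profile $(\alpha^{(i)})_{i\le N}$, the most that a node can gain by changing its own control is $O(N^{-1/2})$ as $N\to\infty$.
\end{Proposition}

\noindent{\bf Proof.} Let $P=P^{\bar\alpha}$ and $X^j=\alpha^{(j)}-Q^{(j)}$. Given $\Fc_T^0$, the variables $X^j_t$ are independent, and by \eqref{eq:future} their conditional mean in region $\gamma$ is $\bar\alpha_t^\gamma-\bar Q_t^\gamma$. Hence $\|D^N-D(\alpha)\|=O(N^{-1/2})$, and the same holds for $D^{-i}=D^N-X^i/N$. So $p(D^N)$ and all the $p(D^{-i})$ lie within some $\delta=O(N^{-1/2})$ of $P$ in norm. Take $N$ so large that $\delta\le1$.

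Put $F(u)=U^{(i)}(u)+\la P,u-Q^{(i)}\ra$. By equality of laws, $\alpha^{(i)}$ minimizes $F$ among controls adapted to $(x_0^{(i)},B^0,B^{(i)})$. By the Jensen argument of Step 3, it minimizes $F$ among all controls. By \eqref{eq:growth} there is $c_0$, independent of $i$ and $N$, such that
\[
\|u-Q^{(i)}\|\le c_0+F(u)-F(\alpha^{(i)})\qquad\text{for all }u .
\]
Monotonicity gives $p(y+x/N)\,x\ge p(y)\,x$. Taking $y=D^{-i}$, we see that a deviation to $u$ costs node $i$ at least
\[
F(u)-\delta\|u-Q^{(i)}\|\ge F(\alpha^{(i)})-c_0\delta .
\]
Without deviating it pays at most $F(\alpha^{(i)})+c_0\delta$.\qed

\subsection{Explicit solution}

Write $K=\operatorname{diag}(K^\gamma)$ and $\Lambda=CI+K$, and regard $\pi$, $Q=(Q^\gamma)_{\gamma\ge1}$ and $\1=(1,\dots,1)$ as column vectors. By \eqref{eq:foc}, the equilibrium solves
\begin{equation}\label{eq:linear}
\begin{gathered}
dS_t=\alpha_t\,dt,\qquad M\alpha_t+Y_t+b_t=0,\\
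Y_t=\E\Big[B_2S_T-B_1\1+\int_t^T(A_2S_r+A_1\1)\,dr\,\Big|\,\Fc_t\Big]
\end{gathered}
\end{equation}
with the data
\begin{equation}\label{eq:data1}
M=\Lambda,\qquad b=P^{\bar\alpha}\1-KQ,\qquad S_0=s_0 .
\end{equation}
Condition on $\Fc_t^0$, and use \eqref{eq:future} and $P^{\bar\alpha}=p(D(0))+p_1\pi^\top\bar\alpha$. This shows that $(\bar\alpha,\bar S,\bar Y)$ solves \eqref{eq:linear} with the exogenous data
\begin{equation}\label{eq:data2}
M=\Lambda+p_1\1\pi^\top,\qquad b=p(D(0))\1-K\bar Q,\qquad \bar S_0=\E[s_0].
\end{equation}
Both matrices $M$ are self-adjoint and positive definite for the inner product $\sum_\gamma\pi^\gamma x^\gamma y^\gamma$. Following the classical linearization of the Riccati equation, we may therefore define
\[
R=(A_2M^{-1})^{1/2},\qquad W_t=\cosh(R(T-t))+B_2(MR)^{-1}\sinh(R(T-t)).
\]
The matrices $M$, $W_t$ and $\dot W_t$ commute. The eigenvalues of $W_t$ are positive, so no determinant condition as in \cite[Section 4.1]{ABM} has to be assumed.

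\begin{Proposition}[Explicit equilibrium]
In the linear quadratic model, with either set of data, a square-integrable solution of \eqref{eq:linear} satisfies
\[
S_t=W_t\Big(W_0^{-1}S_0-\int_0^tW_r^{-1}v_r\,dr\Big),\qquad \alpha_t=\dot W_tW_t^{-1}S_t-v_t,
\]
where $v_t=M^{-1}(b_t+W_t^{-1}\Psi_t)$ and
\[
\Psi_t=-B_1\1+\E\Big[\int_t^T(\dot W_rb_r+A_1W_r\1)\,dr\,\Big|\,\Fc_t\Big].
\]
The data \eqref{eq:data2} give $\bar\alpha$, hence $P^{\bar\alpha}$, and the data \eqref{eq:data1} then give $\alpha$.
\end{Proposition}

\noindent{\bf Proof.} We have $M\ddot W=A_2W$, $W_T=I$ and $M\dot W_T=-B_2I$. So $WY+M\dot WS$ equals $-B_1\1$ at time $T$. By the product rule, it is the sum of a square-integrable martingale and the time integral of
\[
\dot WY-W(A_2S+A_1\1)+A_2WS+\dot WM\alpha=-(\dot Wb+A_1W\1).
\]
Hence $WY+M\dot WS=\Psi$. Substituting this into $M\alpha+Y+b=0$ gives the formula for $\alpha$. That formula reads $\frac d{dt}(W^{-1}S)=-W^{-1}v$, which gives $S$.\qed

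\begin{thebibliography}{99}

\bibitem{ABM} C. Alasseur, I. Ben Tahar and A. Matoussi, \emph{An extended mean field game for storage in smart grids}, J. Optim. Theory Appl., 184 (2020); arXiv:1710.08991.

\bibitem{AGM} N. Al Dandachly, S. Gao and R. Malham\'e, \emph{Price-coordinated mean field games with state augmentation for decentralized battery charging}, arXiv:2604.05269 (2026).

\bibitem{BSV} P. Bank, H. M. Soner and M. Vo{\ss}, \emph{Hedging with temporary price impact}, Math. Financ. Econ., 11 (2017), pp. 215--239.

\bibitem{BT} A. Beck and M. Teboulle, \emph{A fast iterative shrinkage-thresholding algorithm for linear inverse problems}, SIAM J. Imaging Sci., 2 (2009), pp. 183--202.

\bibitem{BHP} J. F. Bonnans, S. Hadikhanloo and L. Pfeiffer, \emph{Schauder estimates for a class of potential mean field games of controls}, arXiv:1902.05461 (2019).

\bibitem{GGR} D. Gomes, J. Gutierrez and R. Ribeiro, \emph{A random-supply mean field game price model}, arXiv:2109.01478 (2021).

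\bibitem{Gra} P. J. Graber, \emph{Linear quadratic mean field type control and mean field games with common noise, with application to production of an exhaustible resource}, Appl. Math. Optim., 74 (2016), pp. 459--486.

\bibitem{HS} F. H\"ofer and H. M. Soner, \emph{Optimal control and potential games in the mean field}, arXiv:2408.00733 (2024).

\bibitem{HMC} M. Huang, R. P. Malham\'e and P. E. Caines, \emph{Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle}, Commun. Inf. Syst., 6 (2006), pp. 221--252.

\bibitem{JS} J. Jacod and A. N. Shiryaev, \emph{Limit Theorems for Stochastic Processes}, 2nd ed., Springer, 2003.

\bibitem{LL} J.-M. Lasry and P.-L. Lions, \emph{Mean field games}, Jpn. J. Math., 2 (2007), pp. 229--260.

\bibitem{LM} P.-L. Lions and B. Mercier, \emph{Splitting algorithms for the sum of two nonlinear operators}, SIAM J. Numer. Anal., 16 (1979), pp. 964--979.

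\bibitem{MMS} A. Matoussi, A. Manai and R. Salhi, \emph{Mean-field backward-forward SDE with jumps and storage problem in smart grids}, arXiv:1906.08525 (2019).

\bibitem{Mey} C. Meynard, \emph{Extragradient methods for mean field games of controls and mean field type FBSDEs}, arXiv:2602.14621 (2026).

\end{thebibliography}
\end{document}
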